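# What an Encrypted Linear Contextual Bandit Must Leak

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic encryption lets a server run a linear contextual bandit without reading contexts or rewards. To keep the computation affordable, the server refits its model rarely, at times chosen from the data. It therefore learns these times. In this paper, we determine how much they must reveal. In dimension $d$, the least maximal leakage of a learner with regret $T^{\alpha+o(1)}$, $\alpha\ge1/2$, and $T^{\mu+o(1)}$ updates is
$$\Big(\varphi_1+(d-1)\sum_{k\ge1}\varphi_k+o(1)\Big)\log_2T\ \text{ bits},\qquad \varphi_k=\max\{0,\ 1-\mu-\alpha(2-2^{1-k})\}.$$
With $\widetilde O(\sqrt T)$ regret and polylogarithmically many updates, this is $(d-\frac12+o(1))\log_2T$ bits, whatever the encryption scheme. We show that the schedule of the encrypted algorithm HELBA leaks $\Theta(d\log^2T)$ bits. We give a learner that attains the optimum while keeping HELBA's $\widetilde O(d\sqrt T)$ regret and $O(d\log T)$ updates.

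## 1 INTRODUCTION

A recommendation service learns from information that its users may wish to keep secret. Garcelon et al. (2022) showed that it can learn from ciphertexts instead. Their algorithm, HELBA, solves linear contextual bandits under homomorphic encryption (HE) with regret $\widetilde O(d\sqrt T)$.

Inverting an encrypted matrix is expensive, so HELBA does it only $O(d\log T)$ times. These times cannot be fixed in advance (Han et al., 2020). HELBA evaluates a switching condition under encryption, and a user helps the server to decrypt the outcome. The outcome is masked from the user, but the server needs it in order to skip the inversion. If users of a new kind begin to arrive, say patients with a new set of symptoms, the server sees an update and can date their arrival. This leads to the following question:

> *How much must a server learn about its users in order to update rarely and still have low regret?*

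An answer has to cover many countermeasures. A learner can delay updates, add fake ones using secret coins, or inspect the encrypted rewards and update only when its policy is failing.

**Contributions.** **1)** We prove a lower bound on leakage that allows all these countermeasures and unlimited computation (Thm. 8). **2)** We give a matching algorithm (Thm. 7). Together they determine the leading constant of the leakage for every regret exponent and every update exponent (Cor. 9). **3)** We show that HELBA's schedule leaks $\Theta(d\log^2T)$ bits (Prop. 2). With the same order of regret, up to logarithms, and the same order of updates, this can be reduced to $(d-\frac12)\log_2T$ to first order, and no further (Cor. 10).

**Related work.** The two extreme cases of the problem are understood. For a schedule fixed in advance, which leaks nothing, Han et al. (2020) showed that $\sqrt T$ regret needs $\Omega(\sqrt T)$ updates. For unrestricted schedules, $O(d\log T)$ updates suffice (Abbasi-Yadkori et al., 2011) and nearly as many are necessary (Ruan et al., 2021). Our hard instances borrow from Ruan et al. the use of contexts that successively refine a threshold. The lengths of their stages follow the grid of batched multi-armed bandits (Perchet et al., 2016; Gao et al., 2019).

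Zhou and Chowdhury (2024) pointed out that an adaptive schedule is a side channel in federated bandits, and closed it with a fixed schedule. Sarmasarkar (2026) and Zhou (2026a,b) make adaptive switching times differentially private. This protects each individual user. The secrets in our lower bound are carried by groups of users, and the bound holds for private learners as for any others. Outside learning, trading performance against timing leakage is an established idea (e.g., Askarov et al., 2010), as is dummy traffic. We know of no earlier trade-off between regret, updates and the leakage of the schedule.

## 2 MAXIMAL LEAKAGE

Throughout, $\log$ is in base 2 and $\log_+x=\max\{0,\log x\}$. Suppose that data $D$ produce an observation with law $P_D$ on a finite set. The *maximal leakage* of this channel (Braun et al., 2009; Issa et al., 2020) is
$$\mathcal L=\log\sum_{U}\sup_DP_D(U).\tag{1}$$
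The observation multiplies the probability of guessing any function of the data by at most $2^{\mathcal L}$, under any prior, and no smaller factor has this property. The leakage is zero exactly when $P_D$ does not depend on $D$. It is at least the mutual information between data and observation, and we prove a lower bound on that smaller quantity as well.

## 3 CONTEXTUAL BANDIT AND UPDATE SCHEDULES

There are $K\ge2$ arms and $T\ge\max\{d,4\}$ rounds. In round $t$ the learner receives contexts $(s_{t,a})_{a\in[K]}\subset\mathbb R^d$, selects $a_t$ and obtains a reward $r_t$. Its regret is
$$R_T=\sum_{t=1}^T\max_a\langle s_{t,a}-s_{t,a_t},\theta^\star\rangle .$$

**Assumption 1.** *We have $\|\theta^\star\|_2\le1$, $\|s_{t,a}\|_2\le1$ and $r_t\in[-1,1]$. Conditionally on everything that precedes it, $r_t$ has mean $\langle s_{t,a_t},\theta^\star\rangle$.*

The upper bounds allow contexts that depend on the past. The lower bounds use contexts fixed in advance.

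A learner has a random seed that is hidden from the server, and obeys two rules.

- At the end of round $t$, it decides whether to *update*. The decision is any function of the seed and of all contexts and rewards so far. The set $U\subseteq[T]$ of update rounds is the *schedule*.
- The action $a_t$ is any function of the seed, the contexts up to round $t$, the set $U\cap[t-1]$, and the rewards up to the last update.

It *makes at most $M$ updates* if $|U|\le M$ always. We treat the encryption as perfect, so the server sees only $U$. The data $D$ consist of all contexts and of a potential reward in $[-1,1]$ for each round and arm. For fixed $D$, the seed induces a law $P_D$ on schedules, and the leakage of the learner is (1).

We first evaluate existing switching rules. Let $\Gamma_\tau=I+\sum_{l\le\tau}s_{l,a_l}s_{l,a_l}^\top$. Call a learner *$C$-trace-bounded* if
$$U\cap(\tau,t]=\emptyset\quad\Longrightarrow\quad\sum_{l=\tau+1}^{t-1}\|s_{l,a_l}\|^2_{\Gamma_\tau^{-1}}\le C .$$
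With unit regularization and constant switching parameters, HELBA has this property for a constant $C$ and makes $O(d\log T)$ updates (Garcelon et al., 2022, App. E.1). The same holds for the determinant rule of Abbasi-Yadkori et al. (2011), by inequality (8) in the appendix.

**Proposition 2.** *Fix $C>0$ and let $d\le T^{1/5}$. As $T\to\infty$, every $C$-trace-bounded learner with $O(d\log T)$ updates has $\mathcal L=\Theta(d\log^2T)$.*

## 4 AN ALGORITHM WITH A PADDED SCHEDULE

Let $\ell(t)$ be the largest power of two dividing $t$. Let $\nu(t)$ be the number of ones in the binary expansion of $t$, and let $n_T=\lfloor\log T\rfloor+1$. Our algorithm, PADYS (*PAdded DYadic Schedule*), prefers to update when $\ell(t)$ is large. There are few such rounds, so dummy updates can cover them cheaply.

For $\rho\ge1$ and $0<H\le\rho^2$, define
$$b_k=\rho^{\,2-2^{1-k}},\qquad \Psi(H,\rho)=\log_+\frac H\rho+(d-1)\sum_{k\ge1}\log_+\frac H{b_k}.\tag{2}$$
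Thus $b_0=1$, $b_1=\rho$ and $b_{k+1}=\rho\sqrt{b_k}$. The algorithm takes a parameter $\rho\ge\sqrt{T/d}$, which controls regret, and a parameter $H\in[1,\rho^2]$, which controls the spacing of dummy updates. Set
$$\beta=1+\sqrt{2\ln T+d\ln(1+T/d)},\qquad \Lambda=\Psi(H,\rho)+d+3+2\log\beta .$$

> **Algorithm 1: PADYS**
>
> Draw a secret set $Z$ of dummy rounds (Step ❹). For $t=1,\dots,T$:
>
> 1. Select a pair of arms $(g_t,c_t)$ (Step ❷).
> 2. Play one of them at random and record the observation (Step ❶).
> 3. If the switching condition holds (Step ❸) and the budget permits (Step ❹), make a *genuine* update, which refits the model.
> 4. Otherwise, if $t\in Z$, make a *dummy* update, which leaves the model unchanged.

The rounds up to the first genuine update are the *warm-up*. The propositions of this section are proved in App. A.

**Step ❶: Paired Ridge Regression**

Draw a uniform sign $\epsilon_t$. Play $c_t$ if $\epsilon_t=1$, and $g_t$ otherwise. Set
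$$z_t=\tfrac12(s_{t,c_t}-s_{t,g_t}),\quad y_t=\epsilon_tr_t,\quad V_t=I+\sum_{l\le t}z_lz_l^\top,\quad\hat\theta_t=V_t^{-1}\sum_{l\le t}y_lz_l .$$
This is action centering (Greenewald et al., 2017). Given the past and the pair, $y_t$ lies in $[-1,1]$ and has mean $\langle z_t,\theta^\star\rangle$, so its noise is 1-sub-Gaussian.

For such observations, Abbasi-Yadkori et al. (2011, Thm. 2) show that, with probability at least $1-\delta$, $\|\hat\theta_t-\theta^\star\|_{V_t}\le1+\sqrt{2\ln(1/\delta)+\ln\det V_t}$ for all $t\ge0$. Since $\det V_T\le(1+T/d)^d$, the event
$$\mathcal E=\{\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta\ \text{ for all }0\le t\le T\}$$
has probability at least $1-1/T$.

**Step ❷: Selecting the Pair**

During the warm-up, $g_t=1$ and $c_t$ is drawn from a distribution $\pi_t$ satisfying
$$\max_a\langle s_{t,a}-s_{t,1},v\rangle^2\le d\sum_a\pi_t(a)\langle s_{t,a}-s_{t,1},v\rangle^2\quad\text{for all }v\in\mathbb R^d.\tag{3}$$
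Such a distribution exists for any finite family of vectors (Kiefer and Wolfowitz, 1960).

Afterwards, let $\tau$ be the last genuine update. We use a leader and a challenger, as in Xu et al. (2018):
$$g_t\in\arg\max_a\langle s_{t,a},\hat\theta_\tau\rangle,\qquad c_t\in\arg\max_a\Big\{\langle s_{t,a}-s_{t,g_t},\hat\theta_\tau\rangle+\beta\|s_{t,a}-s_{t,g_t}\|_{V_\tau^{-1}}\Big\}.$$
The *width* of the round is $w_t=\|z_t\|_{V_\tau^{-1}}\le1$.

**Proposition 3.** *On $\mathcal E$, every round after the warm-up has $|\langle z_t,\theta^\star\rangle|\le2\beta w_t$ and regret at most $6\beta w_t$.*

**Step ❸: Dyadic Switching Condition**

The warm-up ends at the first round $t$ with
$$\ell(t)\ge2\rho\quad\text{and}\quad\|\hat\theta_t\|_{V_t}\ge\beta+1+2\rho/\sqrt{\ell(t)}.\tag{4}$$
Afterwards, the switching condition is
$$\sum_{l=\tau+1}^tw_l\ \ge\ 2\rho\,\nu(t).\tag{5}$$
Like HELBA's trace condition, (5) compares one running sum with a public threshold. Because of the factor $\nu(t)$, it can fire at a round with small $\ell(t)$ only if the sum has just grown quickly.

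**Proposition 4.** *Let $\tau<t$ be consecutive genuine updates, and let $\mathcal I=(\max\{\tau,t-\ell(t)\},t]$. Then $\ell(t)\ge2\rho$ and $\sum_{l\in\mathcal I}w_l^2\ge4\rho^2/\ell(t)$. There are at most $J=1+d+d\log(1+T/d)$ genuine updates.*

**Step ❹: Padding**

Include each round $t$ in $Z$ independently with probability $p_t=\min\{1,\ell(t)/H\}$, and condition on $|Z|\le2n_TT/H$. The *price* of a genuine update at round $t$ is
$$\log(1/p_t)=\log_+(H/\ell(t)).$$
If a genuine update would bring the total price above the budget $\Lambda$, it and all later genuine updates are cancelled. The server learns only the union of the genuine and dummy rounds.

**Proposition 5.** *The leakage is at most $\Lambda+1$. It is zero if $H\le2\rho$.*

## 5 THEORETICAL GUARANTEES

The main step in the analysis of PADYS is to show that the budget suffices.

**Proposition 6.** *Run PADYS without cancellations. On $\mathcal E$, the total price of its genuine updates is at most $\Lambda$.*

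The proof (App. B) charges expensive updates to a family of log-determinant potentials. By Prop. 3, the vectors $z_t$ are nearly orthogonal to $\theta^\star$. The direction of $\theta^\star$ is therefore charged once, while each of the other $d-1$ directions is charged at every scale $b_k$. This explains the two parts of $\Psi$.

**Theorem 7.** *Under Asm. 1, for $\rho\ge\sqrt{T/d}$ and $1\le H\le\rho^2$, PADYS satisfies*
$$\mathbb E R_T=O(d^{3/2}\rho\log^{5/2}T),\qquad|U|\le J+\frac{2n_TT}H,\qquad\mathcal L\le\Psi(H,\rho)+d+4+2\log\beta .$$
*The constant in the regret bound is universal.*

The same function $\Psi$ governs the lower bound.

**Theorem 8.** *Let $R\ge\sqrt T$ and $M\ge1$. Suppose a learner makes at most $M$ updates and has $\mathbb ER_T\le R$ on every instance of Asm. 1 with fixed contexts and $\|\theta^\star\|_2\ge d^{-1/2}$. Put $q=20d\lceil\log T\rceil$, $\rho=q^5R$ and $H=T/(q^2M)$. Then*
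$$\mathcal L\ \ge\ \Psi(H,\rho)-2.\tag{6}$$
*Moreover, under some distribution on these instances, the mutual information between the contexts and $U$ is at least*
$$\Psi(H,\rho)-\tfrac12\log_+(H/\rho)-2d\log\log T.\tag{7}$$

The proof (App. C) hides bursts of users at random times. A burst of length about $b_k$ requires knowledge of $\theta^\star$ that the earlier bursts could not supply, so the learner must update during it. This narrows its position from about $T/b_k$ candidates to at most $M$.

**Corollary 9.** *Fix $d\ge1$, $K\ge2$, $\alpha\in[1/2,1]$ and $\mu\in[0,1]$. Among learners with worst-case expected regret at most $T^{\alpha+o(1)}$ and at most $T^{\mu+o(1)}$ updates, the least value of $\liminf_T\mathcal L/\log T$ is*
$$\varphi_1+(d-1)\sum_{k\ge1}\varphi_k,\qquad\varphi_k=\max\{0,\,1-\mu-\alpha(2-2^{1-k})\},$$
*and PADYS attains this value as a limit.*

For $\alpha=1/2$ and $d\ge2$, the curve has a corner at every $\mu=2^{-k}$. Some of its values are:

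| Updates | $T^{1/2}$ | $T^{1/4}$ | $T^{1/8}$ | $T^{o(1)}$ |
|---|---|---|---|---|
| Optimal $\mathcal L/\log T$ | $0$ | $d/4$ | $d/2-1/8$ | $d-1/2$ |

In the last regime, which is that of HELBA, the bounds are explicit in $d$.

**Corollary 10.** *With $\rho^2=H=T/d$, PADYS has expected regret $O(d\sqrt T\log^{5/2}T)$, makes $O(d\log T)$ updates, and has*
$$\mathcal L\le(d-\tfrac12)\log T+O(d+\log\log T).$$
*Conversely, for $P\ge1$, every learner with worst-case expected regret at most $P\sqrt T$ and at most $P$ updates has*
$$\mathcal L\ge(d-\tfrac12)\log T-O\big(d\log(Pd\log T)\log\log T\big).$$

## 6 DISCUSSION AND EXTENSIONS

**Computational Complexity.** Our model counts updates and does not charge for testing the switching condition. This strengthens the lower bound, but it matters for the algorithm. Condition (5) uses the stored inverse. Condition (4) needs a new linear solve and may be tested $T/(2\rho)$ times, which is costly under HE. The warm-up can be removed at a small loss.

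**Proposition 11.** *Run PADYS without warm-up, using the leader, the challenger and condition (5) from $\tau=0$. The update bound of Thm. 7 still holds, and the leakage is at most the budget plus one. The regret bound holds:*

1. *for all $\theta^\star$, with budget $d\sum_{k\ge1}\log_+(H/b_k)+d$;*
2. *for $\|\theta^\star\|_2\ge d^{-1/2}$, with budget $\Lambda+\log d$.*

These variants invert a matrix only at updates. With $\rho^2=H=T/d$, the first leaks at most $d\log(T/d)+d+1$ bits. The second has the optimal leading constant on the class of instances in Thm. 8.

**Encryption.** The lower bound holds for every cryptographic implementation in which the server learns the update times. The upper bound requires a secret seed, which the party generating the keys can supply in encrypted form. To make dummy and genuine updates look alike, the server refits at both and selects the old or new model with an encrypted bit. We analyze PADYS in exact arithmetic. Unlike Garcelon et al. (2022), we do not construct polynomial approximations of its operations or bound their depth.

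**Mutual Information.** For fixed $d$, with $\widetilde O(\sqrt T)$ regret and polylogarithmically many updates, (7) gives $(d-\frac34-o(1))\log T$ bits. Thus almost all of the leakage is also present on average.

## 7 CONCLUSION

An encrypted linear bandit that updates rarely must reveal information about when its users' contexts change. We determined the least amount to first order, for all polynomial budgets on regret and updates. Two questions remain open: the exact constant for mutual information, and whether the exact constant for maximal leakage can be attained for all $\theta^\star$ without a test such as (4).

# Appendix

## A PROPERTIES OF THE FOUR STEPS

We use the following standard inequality, valid for $V\succ0$ and $B\succeq0$:
$$\det(V+B)/\det V\ \ge\ 1+\operatorname{Tr}(V^{-1}B).\tag{8}$$
It follows by expanding $\prod_i(1+\lambda_i)$ over the eigenvalues of $V^{-1/2}BV^{-1/2}$.

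### A.1 Selecting the Pair (Proof of Prop. 3)

The choice of the leader gives $\langle z_t,\hat\theta_\tau\rangle\le0$. The challenger's objective equals $2(\langle z_t,\hat\theta_\tau\rangle+\beta w_t)$. It is nonnegative, because $a=g_t$ has objective zero. Hence $|\langle z_t,\hat\theta_\tau\rangle|\le\beta w_t$, and on $\mathcal E$ we get $|\langle z_t,\theta^\star\rangle|\le2\beta w_t$.

On $\mathcal E$, the quantity $\langle s_{t,a}-s_{t,g_t},\theta^\star\rangle$ is at most the objective of $a$, which is at most $2\beta w_t$. So the leader has regret at most $2\beta w_t$. The challenger's regret exceeds the leader's by at most $2|\langle z_t,\theta^\star\rangle|\le4\beta w_t$. ∎

### A.2 Switching Condition (Proof of Prop. 4)

We claim that $\sum_{l\in\mathcal I}w_l\ge2\rho$. Let $t'=t-\ell(t)$. If $t'\le\tau$, the claim follows from (5). Otherwise (5) failed at $t'$, and $\nu(t')=\nu(t)-1$, so subtracting the two inequalities proves the claim. As $w_l\le1$ and $|\mathcal I|\le\ell(t)$, we get $\ell(t)\ge2\rho$. Cauchy–Schwarz gives the bound on $\sum w_l^2$.

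At most $d$ of the intervals $(\tau,t]$ are longer than $T/d$. In each of the others, Cauchy–Schwarz gives $\sum_{l=\tau+1}^tw_l^2\ge4\rho^2d/T\ge1$, so $\det V_t\ge2\det V_\tau$ by (8). This happens at most $d\log(1+T/d)$ times. Counting the first update gives the bound $J$. ∎

### A.3 Padding (Proof of Prop. 5)

Let $Q$ be the law of $Z$ before conditioning. At most $T/2^v$ rounds have $\ell(t)=2^v$, so $\sum_tp_t\le n_TT/H$. By Markov's inequality, the conditioning event has probability at least $1/2$.

Fix the data and all coins other than $Z$. This fixes the set $U_0$ of genuine updates, and $\prod_{t\in U_0}p_t\ge2^{-\Lambda}$ by the cancellation rule. Every possible schedule $U$ contains $U_0$, and
$$\mathbb P(U_0\cup Z=U)\le2\prod_{t\in U\setminus U_0}p_t\prod_{t\notin U}(1-p_t)\le2^{\Lambda+1}Q(U).$$
Averaging over the other coins gives $P_D(U)\le2^{\Lambda+1}Q(U)$ for all $D$. Summing over $U$ gives $\mathcal L\le\Lambda+1$.

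If $H\le2\rho$, every genuine update has $p_t=1$, by (4) and Prop. 4. Then $U=Z$, whose law does not depend on $D$. ∎

## B LEAKAGE AND REGRET OF PADYS

### B.1 A Potential Function

For $A\succ0$, let $G(V)=\log\det(V+A)-\log\det V\ge0$.

**Lemma 12.** *For $V\succ0$ and $B\succeq0$,*
$$G(V)-G(V+B)\ \ge\ \log\frac{1+\operatorname{Tr}(V^{-1}B)}{1+\operatorname{Tr}((V+A)^{-1}B)}\ \ge\ 0 .$$

*Proof.* Let $X=B^{1/2}V^{-1}B^{1/2}$ and $Y=B^{1/2}(V+A)^{-1}B^{1/2}$, so that $0\preceq Y\preceq X$. The left side equals $\log[\det(I+X)/\det(I+Y)]$. By (8) and $I+Y\preceq(1+\operatorname{Tr}Y)I$,
$$\frac{\det(I+X)}{\det(I+Y)}\ge1+\operatorname{Tr}\big((I+Y)^{-1}(X-Y)\big)\ge1+\frac{\operatorname{Tr}(X-Y)}{1+\operatorname{Tr}Y}=\frac{1+\operatorname{Tr}X}{1+\operatorname{Tr}Y}.\qquad∎$$

### B.2 Total Price (Proof of Prop. 6)

Work on $\mathcal E$. Let $t_1<t_2<\cdots$ be the genuine updates; if there are none, there is nothing to prove. Put $\Delta_j=\ell(t_j)\ge2\rho$ and
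$$f(h)=\sum_j\log_+(h/\Delta_j).$$
The total price is $f(H)$. With $E=d+3+2\log\beta$, we first show that
$$2f(\rho\sqrt a)-f(a)\ \le\ (d-1)\log a+\log\rho+E\qquad\text{for all }a\ge1.\tag{9}$$

Fix $a$. The left side is $\sum_j\chi(\Delta_j)$, where $\chi(\Delta)=2\log_+(\rho\sqrt a/\Delta)-\log_+(a/\Delta)$. If $\Delta\ge\rho\sqrt a$, then $\chi(\Delta)\le0$. Otherwise,
$$\chi(\Delta)=\log(\rho^2/\Delta)-\log_+(\Delta/a).\tag{10}$$
We use the potential $G$ with
$$A^{-1}=\frac Ia+\frac{\theta^\star\theta^{\star\top}}{8\beta^2\rho}.$$
The matrix $A$ has $d-1$ eigenvalues equal to $a$. Its remaining eigenvalue $c$ satisfies $c\le a$ and $c\|\theta^\star\|_2^2\le8\beta^2\rho$. In particular,
$$G(I)=(d-1)\log(1+a)+\log(1+c).\tag{11}$$

**Updates after the first.** Let $j\ge2$, and let $\mathcal I$ be the interval of Prop. 4 ending at $t_j$. Put $V=V_{t_{j-1}}$, $B=\sum_{l\in\mathcal I}z_lz_l^\top$ and
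$$n=\operatorname{Tr}(V^{-1}B)=\sum_{l\in\mathcal I}w_l^2\ge4\rho^2/\Delta_j .$$
By Prop. 3,
$$\operatorname{Tr}((V+A)^{-1}B)\le\operatorname{Tr}(A^{-1}B)\le\frac{\Delta_j}a+\frac n{2\rho}.$$
Since $V_{t_j}\succeq V+B$, Lemma 12 gives
$$G(V_{t_{j-1}})-G(V_{t_j})\ge\log\frac{1+n}{1+\Delta_j/a+n/(2\rho)}\ge\log\frac{4\rho^2/\Delta_j}{2+\Delta_j/a}.$$
For the second inequality, the first fraction increases with $n$ because $2\rho\ge1$, and we evaluate it at $n=4\rho^2/\Delta_j\le2\rho$. The last expression is at least the right side of (10) at $\Delta_j$. The decrease of $G$ is also nonnegative. In both cases, therefore,
$$\chi(\Delta_j)\le G(V_{t_{j-1}})-G(V_{t_j}).\tag{12}$$
Summing gives $\sum_{j\ge2}\chi(\Delta_j)\le G(V_{t_1})$.

**The first update.** Let $n_1=\max\{1,\rho^2/\Delta_1\}\le\rho$. Then $\chi(\Delta_1)\le\log n_1$. Condition (4) and the event $\mathcal E$ give $\|\theta^\star\|^2_{V_{t_1}}\ge n_1$. Hence $\theta^\star\neq0$, and the largest eigenvalue $\lambda$ of $V_{t_1}$ is at least $n_1/\|\theta^\star\|_2^2$.

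If $v$ is a corresponding unit eigenvector, then $V_{t_1}\succeq I+(\lambda-1)vv^\top$. Using Lemma 12, $I+A\succeq(1+c)I$ and (11),
$$G(V_{t_1})\le G(I)-\log\frac{\lambda}{1+(\lambda-1)/(1+c)}=(d-1)\log(1+a)+\log\Big(1+\frac c\lambda\Big).$$
As $c/\lambda\le8\beta^2\rho/n_1$, we obtain
$$\chi(\Delta_1)+G(V_{t_1})\le(d-1)\log(2a)+\log(n_1+8\beta^2\rho)\le(d-1)\log(2a)+\log(16\beta^2\rho).$$
This proves (9).

**Solving the recursion.** Write $\Psi(h)=\Psi(h,\rho)$. Since $2\log(b_{k+1}/b_l)=\log(b_k/b_{l-1})$, we have for $k\ge1$
$$2\Psi(b_{k+1})-\Psi(b_k)=(d-1)\log b_k+\log\rho .$$
Let $e_k=f(b_k)-\Psi(b_k)$. Then $e_1=0$, and (9) with $a=b_k$ gives $2e_{k+1}\le e_k+E$. Hence $e_k\le E$ for all $k$.

On $[b_k,b_{k+1}]$, the function $f$ is convex in $\log h$ and $\Psi$ is affine in $\log h$. So $f\le\Psi+E$ on $[\rho,\rho^2)$. This extends to $h=\rho^2$ because $f$ is continuous and $\Psi$ is nondecreasing. For $h\le\rho$ we have $f(h)=0$. Thus $f(H)\le\Psi(H)+E=\Lambda$. ∎

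### B.3 Regret Upper Bound (Proof of Thm. 7)

The bounds on $|U|$ and $\mathcal L$ follow from Props. 4 and 5. For the regret, couple PADYS with the run without cancellations. By Prop. 6, the two runs coincide on the event $\mathcal E$ of the latter, so we analyze that run.

**After the warm-up.** There are at most $J$ batches, including an unfinished last one. Condition (5) fails before the last round of a batch, so the total width of a batch is at most $2\rho n_T+1$. By Prop. 3, these batches have total regret $O(d\beta\rho\log^2T)$ on $\mathcal E$.

**During the warm-up.** Let $X_l=\langle z_l,\theta^\star\rangle^2\in[0,1]$, and let $\bar X_l$ be its mean given the past and the contexts of round $l$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{l\le t}(\bar X_l/2-X_l)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$,
$$\sum_{l\le t}\bar X_l\le2\|\theta^\star\|_{V_t}^2+2\ln T\quad\text{for all }t.\tag{13}$$
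By (3), the regret of a warm-up round $l$ is at most $4\sqrt{d\bar X_l}$.

Let $t^\circ=t_1-1$, or $t^\circ=T$ if the warm-up never ends. The binary expansion of $t^\circ$ partitions $[1,t^\circ]$ into at most $n_T$ blocks $(t-\ell(t),t]$. A block with $\ell(t)<2\rho$ has regret at most $4\rho$. For any other block, the second part of (4) fails at $t$. On $\mathcal E$ this gives $\|\theta^\star\|_{V_t}\le3\beta+2\rho/\sqrt{\ell(t)}$. By Cauchy–Schwarz, (13) and $\sqrt{\ln T}\le\beta$, the regret of the block is at most
$$4\sqrt{2d\,\ell(t)}\,\Big(4\beta+\frac{2\rho}{\sqrt{\ell(t)}}\Big)\le6\sqrt d\,(4\beta\sqrt T+2\rho)=O(d\beta\rho),$$
where we used $\sqrt T\le\sqrt d\,\rho$.

Round $t_1$ contributes at most 2. The two failure events contribute at most $2T\cdot2/T=4$ in expectation. As $\beta=O(\sqrt{d\log T})$, the theorem follows. ∎

### B.4 Removing the Warm-up (Proof of Prop. 11)

Props. 3–5 hold with $\tau=0$ allowed. With $t_0=0$, inequality (12) then holds for all $j\ge1$, so $2f(\rho\sqrt a)-f(a)\le G(I)$.

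For part 1, (11) gives $G(I)\le d\log a+d$. The function $\Psi_0(h)=d\sum_{k\ge1}\log_+(h/b_k)$ satisfies $2\Psi_0(b_{k+1})-\Psi_0(b_k)=d\log b_k$. The last step of App. B.2 then yields $f(H)\le\Psi_0(H)+d$.

For part 2, we have $1+c\le16d\beta^2\rho$. So (9) holds with $E+\log d$ in place of $E$, and $f(H)\le\Lambda+\log d$.

In either case no update is cancelled on $\mathcal E$. The regret bound follows as in App. B.3, with at most $J+1$ batches. ∎

## C LOWER BOUNDS

### C.1 Locating Hidden Bursts

Divide the horizon into $N$ consecutive windows of $\lfloor T/N\rfloor$ rounds. Window $i$ contains $m_i$ disjoint intervals, called *slots*. One of them, $\zeta_i$, is chosen uniformly and independently across windows, and holds a *burst* of users. All contexts outside the bursts are zero. A burst is *hit* if its slot meets $U$.

**Lemma 13.** *Suppose that $|U|\le M$, and that the slots and the data are drawn independently of the seed. Let $h_i$ be the probability that burst $i$ is hit, and $h$ the probability that all bursts are hit. Then*
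$$\mathcal L\ge\sum_i\log_+\frac{m_i}M+\log h,\qquad I(\zeta;U)\ge\sum_i\Big(h_i\log_+\frac{m_i}M-1\Big).$$

*Proof.* Let $S=\{i:m_i\ge M\}$. A given schedule hits all the bursts in $S$ for at most $M^{|S|}$ values of $(\zeta_i)_{i\in S}$. Its probability given any such value is at most $\sup_DP_D(U)$. Summing over schedules gives $h\le2^{\mathcal L}\prod_{i\in S}(M/m_i)$.

For the second bound, independence gives $I(\zeta;U)\ge\sum_iI(\zeta_i;U)$. Under the product of the marginal laws of $\zeta_i$ and $U$, burst $i$ is hit with probability $p\le\min\{1,M/m_i\}$. By data processing, $I(\zeta_i;U)$ is at least the divergence of $\mathrm{Ber}(h_i)$ from $\mathrm{Ber}(p)$. This is at least $h_i\log(1/p)-1$. ∎

### C.2 Leakage of HELBA (Proof of Prop. 2)

There are at most $(T+1)^M$ schedules, so $\mathcal L=O(d\log^2T)$.

For the lower bound, let $\omega=\lceil2C\rceil+2$ and $k=\lfloor\log_\omega\sqrt T\rfloor$. Use $N=dk$ bursts $(i,j)\in[d]\times[k]$, in lexicographic order. Burst $(i,j)$ has length $\omega^j$, and during it every arm has context $e_i$. All rewards are zero.

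When burst $(i,j)$ begins, $\Gamma_\tau$ is diagonal, with $i$-th entry $1+\omega+\dots+\omega^{j-1}\le2\omega^{j-1}$. Since $(\omega^j-1)/(2\omega^{j-1})>C$, the burst is always hit. Each window holds at least $\lfloor\sqrt T/(dk)\rfloor$ slots, which exceeds $MT^{1/20}$ for large $T$. Lemma 13 gives $\mathcal L\ge\frac{dk}{20}\log T=\Omega(d\log^2T)$. ∎

### C.3 Leakage of Any Learner (Proof of Thm. 8)

Let $k$ be the number of indices $j\ge1$ with $b_j<H$. It is finite because $\rho^2\ge q^{10}T$. If $k=0$, both claims are trivial. Otherwise $\rho<T$ and $\rho^{2^{1-k}}=\rho^2/b_k\ge4$, so $k\le\log\log T$. We use
$$N=1+(d-1)k\le d\log\log T\le q/20$$
bursts. A *sign burst* comes first. It is followed by the bursts $(i,j)\in[d-1]\times[k]$ in lexicographic order.

**The parameter.** Number the coordinates $0,\dots,d-1$. Draw independent uniform variables $\sigma\in\{\pm1\}$ and $\xi_{ij}\in\{0,\dots,q-1\}$. Set
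$$\delta_j=\frac1{q^3\sqrt{b_{j-1}}},\qquad u_i=\sum_{j=1}^k\xi_{ij}\delta_j,\qquad\theta^\star=\frac\sigma{\sqrt d}\,(1,u_1,\dots,u_{d-1}).$$
For $j\le k$ we have $\delta_{j+1}/\delta_j=\sqrt{b_j}/\rho\le q^{-5}$. Hence
$$0\le\sum_{l>j}\xi_{il}\delta_l\le\delta_j/4.\tag{14}$$
Also $u_i\in[0,1]$, so $d^{-1/2}\le\|\theta^\star\|_2\le1$.

**The contexts.** In each round, arm 1 has a context $x$ and every other arm has $-x$. The sign burst has $\lceil b_1\rceil$ rounds with $x=e_0/2$. Burst $(i,j)$ consists of $q-1$ groups of $\lceil b_j\rceil$ rounds. In group $p\in[q-1]$,
$$x=\tfrac12(e_i-\gamma_pe_0),\qquad\gamma_p=\sum_{l<j}\xi_{il}\delta_l+(p-\tfrac12)\delta_j\in[0,1].$$
Given the instance, the potential rewards are independent signs with the prescribed means. These means lie in $[-\frac12,\frac12]$.

By (14), $u_i-\gamma_p\ge\delta_j/2$ if $p\le\xi_{ij}$, and $u_i-\gamma_p\le-\delta_j/4$ otherwise. Thus the context $\sigma x$ is optimal in exactly the first $\xi_{ij}$ groups, and every mistake in the burst costs at least $\delta_j/(4\sqrt d)$.

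**Lemma 14.** *Each burst $(i,j)$ is missed with probability at most $3/q$. The sign burst is missed with probability at most $1/2+1/q$.*

*Proof.* Consider burst $(i,j)$. Let $\hat\xi$ be the number of its groups in which the learner selects the context $\sigma x$ in more than half of the rounds. If $\hat\xi\ne\xi_{ij}$, some group contains at least $b_j/2$ mistakes. Then
$$R_T\ge\frac{b_j\delta_j}{8\sqrt d}=\frac{\rho}{8q^3\sqrt d}\ge qR .$$
By Markov's inequality, $\mathbb P(\hat\xi\ne\xi_{ij})\le1/q$.

Define $\tilde\xi$ by the same rule, from the actions that the learner would take if it made no update during the burst. If the burst is missed, then $\tilde\xi=\hat\xi$.

Condition on the seed, the slots, $\sigma$, and all digits except $\xi_{ij}$. This fixes all contexts up to the end of the burst, since $\xi_{ij}$ enters only the contexts of later bursts. So $\tilde\xi$ is a fixed function of the rewards obtained before the burst. Let $Q_\xi$ be the law of these rewards when $\xi_{ij}=\xi$.

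Changing $\xi$ affects their conditional means only in the bursts $(i,l)$ with $l<j$. These have at most $2qkb_{j-1}$ rounds, and each mean changes by at most $q\delta_j/2$. For signs with means $m,m'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence in nats is at most $(m-m')^2/(1-m'^2)\le\frac43(m-m')^2$. By the chain rule,
$$\mathrm{KL}(Q_\xi\,\|\,Q_0)\le2qkb_{j-1}\cdot\frac{q^2\delta_j^2}3=\frac{2k}{3q^3}\le\frac1{q^2}.$$
Pinsker's inequality now gives
$$\mathbb P(\tilde\xi=\xi_{ij})\le\frac1q\sum_{\xi=0}^{q-1}\Big(Q_0(\tilde\xi=\xi)+\frac1q\Big)\le\frac2q .$$
A miss implies that $\hat\xi\ne\xi_{ij}$ or $\tilde\xi=\xi_{ij}$. This proves the first claim.

For the sign burst, let $\hat\sigma=1$ if arm 1 is played in more than half of its rounds, and $\hat\sigma=-1$ otherwise. If $\hat\sigma\ne\sigma$, then $R_T\ge\rho/(2\sqrt d)\ge qR$, which has probability at most $1/q$. Define $\tilde\sigma$ from the actions taken without an update, as before. All earlier contexts are zero, so $\tilde\sigma$ is independent of $\sigma$ and equals it with probability $1/2$. The second claim follows in the same way. ∎

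**Putting everything together.** A burst of stage $j$ has length at most $2qb_j$, where the sign burst counts as stage 1. Since $N\le q/20$ and $MH/b_j\ge1$, its window holds at least
$$\Big\lfloor\frac{10T}{q^2b_j}\Big\rfloor=\Big\lfloor\frac{10MH}{b_j}\Big\rfloor\ge\frac{MH}{b_j}$$
slots. Its term $\log_+(m_i/M)$ in Lemma 13 is therefore at least $\log(H/b_j)$. Over the $N$ bursts, these lower bounds sum to $\Psi(H,\rho)$.

By Lemma 14, all bursts are hit with probability at least $1/2-3N/q\ge1/4$. The first part of Lemma 13 gives (6).

Since $\log(H/b_j)\le\log T$, the second part gives
$$I(\zeta;U)\ge\Psi(H,\rho)-\tfrac12\log_+\frac H\rho-\frac{3N\log T}q-N .$$
The last two terms total at most $2N\le2d\log\log T$. The slots are a function of the contexts, so (7) follows. ∎

## D THE OPTIMAL TRADE-OFF

*Proof of Cor. 9.* For $a>0$ and $h\le2a$, the ratio $\psi(h,a)=\Psi(T^h,T^a)/\log T$ does not depend on $T$. It is nondecreasing in $h$ and nonincreasing in $a$. It is continuous, because the $k$-th term of its series is at most $2^{1-k}a$. The claimed constant is $\psi(1-\mu,\alpha)$.

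Thm. 8, applied with bounds $R=T^{\alpha+o(1)}\ge\sqrt T$ and $M=T^{\mu+o(1)}\ge1$, gives
$$\mathcal L/\log T\ge\psi(1-\mu-o(1),\alpha+o(1))-o(1).$$
Thm. 7 with $\rho=T^\alpha$ and $H=T^{1-\mu}$ gives the matching upper bound. ∎

*Proof of Cor. 10.* We have
$$\Psi(\rho^2,\rho)=\Big(1+(d-1)\sum_{k\ge1}2^{1-k}\Big)\log\rho=(2d-1)\log\rho .$$
The first claim follows from Thm. 7.

For the second, apply Thm. 8 with $R=P\sqrt T$ and $M=P$. Then $b_j\le(q^5P)^2T^{1-2^{-j}}$, so
$$\log(H/b_j)\ge2^{-j}\log T-\log(q^{12}P^3).$$
Keeping the first term of (2) and the terms of its series with $j\le\lceil\log\log T\rceil$ gives the stated bound. ∎
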